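# Repeated Multimarket Contact with $k$-Wise Independent Signals: Tight Bounds for Robust Belief-Free Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Two firms repeatedly play $M$ prisoners' dilemmas and observe noisy private signals. Iwasaki, Sekiguchi, Yamamoto, and Yokoo showed that, when signals are independent across markets, two-state belief-free automata with nonlinear transitions can earn more per market than the single-market benchmark. We determine how far this effect can go with a limited amount of independence or nonlinearity. Call a strategy pair *$k$-robust* if it is a belief-free equilibrium under every, possibly time-varying, signal law that is $k$-wise independent across markets. For patient firms, the least worst-case loss relative to full collusion, over $k$-robust equilibria of any complexity, is $\Theta(M)$ for $k\le 3$ and $\Theta(\sqrt{M/k})$ for all $4\le k\le M$. Robust belief-free collusion can therefore be asymptotically perfect exactly when $k\ge4$. Under an explicit condition on signal accuracy, we also find the exact coefficient of $M$ for $k=1,2,3$. The upper bounds use automata with at most two states whose transition probabilities are polynomials of degree at most $k$.

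## 1 Introduction

How independent must markets be before meeting in many of them helps two firms collude? Consider two airlines that compete on $M$ routes. Each route is a prisoners' dilemma (PD), and each airline sees only a noisy private signal of its rival's fare, such as its own bookings. Noise triggers mistaken punishments. Pooling evidence across routes can make these mistakes rarer, provided that errors on different routes do not tend to occur together.

Under perfect monitoring, identical markets bring no gain (Bernheim and Whinston 1990). Under private monitoring, Iwasaki, Sekiguchi, Yamamoto, and Yokoo (2020), hereafter ISYY, found one. Their benchmark is the belief-free equilibrium of Ely and Välimäki (2002), called EV. Their *simplified EV* (sEV) strategy is a two-state automaton with linear transition probabilities, and it earns the benchmark payoff in each market. Their *generalized EV* (gEV) strategy also reacts when all signals in a designated set of markets agree, and it earns more. ISYY prove that gEV is optimal under a condition called partial indifference. They observe that some nonlinearity is necessary, and leave optimality among more general equilibria open.

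Two features of gEV invite improvement. It still loses a constant fraction of the collusive profit. Also, to gain a constant amount per market, it uses a polynomial of degree proportional to $M$. Its equilibrium conditions thus rely on the exact probability of an exponentially rare coincidence.

We suppose that firms can rely only on the independence of any $k$ of their signals. They need strategies that remain a belief-free equilibrium whatever the higher-order correlations are, and however these change over time. For the two-state automata used by ISYY, this is equivalent to having transition probabilities of degree at most $k$. We obtain the following least losses for patient firms, where $p$ is the signal accuracy, $x$ is the gain from undercutting a cooperator, $y$ is the loss from being undercut rather than defecting too, and

$$\rho=\frac{1-p}{2p-1},\qquad \rho_3=\frac{\rho(1+\rho)}{4+3\rho}.$$

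| Order | Least total loss per firm | Limit per market for $p=0.9$, $x=y=1$ |
|---|---|---|
| $k=1$ | $\rho xM$ | $1/8$ |
| $k=2$ | $\frac{\rho x^2}{1+x-\rho x}M+O(\sqrt M)$ | $1/15$ |
| $k=3$ | $\frac{\rho_3x^2}{1+x-\rho_3x}M+O(\sqrt M)$ | $9/551$ |
| $4\le k\le M$ | $\Theta(\sqrt{M/k})$ | $0$ |

The orders of growth hold for every PD and every $p\in(1/2,1)$. The exact coefficients in the first three rows require the accuracy condition in Eq. 6. The lower bounds cover all robust belief-free equilibria, including asymmetric ones with infinitely many states.

The first row is the loss of sEV, so marginal distributions alone yield no multimarket effect. The second row already improves on gEV, whose limit in the numerical example is $1/14$. By the last row, degree four makes the per-market loss vanish, even for parameters at which no gEV equilibrium exists.

Some of the lower bounds survive when firms know the correlations. For every $k$, one fixed monitoring structure forces a loss of order $\sqrt{M/k}$ on every belief-free equilibrium. For two-state automata with a prescribed set of punishment markets, one fixed three-wise independent structure forces a linear loss. Finally, for fixed $k\ge4$, the least loss at discount factor $\delta$ is $\Theta(\sqrt M+(1-\delta)M)$.

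## 2 Model

Two players play $M$ PDs in each period $t=0,1,\dots$. We write $0$ for cooperation and $1$ for defection. An action is a vector $a\in\{0,1\}^M$, and $|a|$ is the sum of its coordinates. As in ISYY, expected payoffs in each market are

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | $1,\ 1$ | $-y,\ 1+x$ |
| **Defect** | $1+x,\ -y$ | $0,\ 0$ |

with $x,y>0$ and $x-y<1$. The payoff of $a$ against $a'$ is therefore

$$u(a,a')=M+x|a|-(1+y)|a'|+(y-x)\langle a,a'\rangle.\tag{1}$$

The same formula applies to the mean vectors of independent mixed actions.

After each period, a player privately observes $\omega\in\{0,1\}^M$. Each $\omega_m$ equals the opponent's action in market $m$ with probability $p\in(1/2,1)$. A strategy maps a player's own past actions and signals to a mixed action. Players maximize the expected normalized discounted sum of stage payoffs, with discount factor $\delta\in(0,1)$. Unless stated otherwise, constants depend only on $p,x,y$.

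Put $s=1-p$, $\rho=s/(p-s)$, and $\tau=\rho(1+\rho)$. We rescale the signals as

$$z_m=\frac{\omega_m-s}{p-s}\in\{-\rho,\,1+\rho\}.$$

For $v\in[-\rho,1+\rho]^M$, let $\pi_v$ be the product law under which $z_m$ has mean $v_m$. With independent markets, action $a$ produces the law $\pi_a$. Since $z_m^2=z_m+\tau$, the second, third, and fourth central moments of $z_m$ under $\pi_a$ are

$$\tau,\qquad (1-2a_m)\tau,\qquad \tau+\tau^2.\tag{2}$$

We write $\mu(F)$ for the integral of $F$ under a measure $\mu$. The *degree* of $F:\{0,1\}^M\to\mathbb R$ is that of its multilinear expansion. The map $v\mapsto\pi_v(F)$ is a multilinear polynomial of the same degree.

### 2.1 Robust Belief-Free Equilibrium

Let $\mathcal K_a^k$ be the set of laws that agree with $\pi_a$ on every set of at most $k$ coordinates. Equivalently, a law $\mu$ belongs to $\mathcal K_a^k$ if $\mu(F)=\pi_a(F)$ for all $F$ of degree at most $k$.

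**Definition 1 ($k$-Wise Independent Monitoring).** A monitoring structure assigns a joint law of the two signal vectors to each action pair. It is *$k$-wise independent* if each player's signal has a law in $\mathcal K_a^k$ whenever the opponent plays $a$. A *$k$-environment* is a sequence of such structures, one for each period.

Correlation between the two players' signals is unrestricted. A family $(\nu_a)$ with $\nu_a\in\mathcal K_a^k$ *generates* the structure in which the two signal vectors are drawn independently, each according to the opponent's action. The family $(\pi_a)$ generates the *independent structure*. Playing "under a structure" means that it applies in every period.

**Definition 2 ($k$-Robust Equilibrium).** A strategy pair is a *belief-free equilibrium* if, at any two private histories of equal length, the continuation strategies are best responses to each other. It is *$k$-robust* if it is a belief-free equilibrium in every $k$-environment.

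The *loss* of a payoff pair $(U_1,U_2)$ is $M-(U_1+U_2)/2\ge0$. Let $L_k(M,\delta)$ be the infimum, over $k$-robust equilibria, of the supremum of the loss over $k$-environments. Put $L_k(M)=\inf_\delta L_k(M,\delta)$. This is nonincreasing in $k$. Permanent defection shows that $L_k(M,\delta)\le M$.

**Lemma 1.** *If $\mu(F)$ is constant over $\mu\in\mathcal K_a^k$, then $F$ has degree at most $k$.*

*Proof.* For $|I|>k$, let $\chi_I(\omega)=(-1)^{\sum_{m\in I}\omega_m}$. Because $\pi_a$ has full support, $\pi_a+\epsilon\chi_I\in\mathcal K_a^k$ for small $\epsilon$. Hence $\sum_\omega F(\omega)\chi_I(\omega)=0$. All Fourier coefficients above degree $k$ vanish. ∎

### 2.2 Automata and Their Degree

A finite automaton plays $a^X$ in state $X$ and moves to $X'$ with probability $\xi_{XX'}(\omega)$. Its degree is the largest degree of these functions. Following ISYY, we call a pair of automata belief-free if each, started from any state, is a best response to the other started from any state.

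Under a fixed structure, this holds exactly when each player has values $V_X$, indexed by the opponent's states, such that

$$V_X\ge(1-\delta)u(a,a^X)+\delta\sum_{X'}\mathbb E[\xi_{XX'}\mid a,a^X]\,V_{X'}\tag{3}$$

for all $a$, with equality for every action her own automaton prescribes. For necessity, consider playing $a$ once and then conforming. For sufficiency, iterate Eq. 3: no strategy earns more than $V_X$, and any strategy using only prescribed actions earns $V_X$. Sufficiency also holds in a time-varying environment if Eq. 3 holds in every period.

**Definition 3 (Two-State Automaton).** Partition the markets into $A$ and $B$, with $|B|=d\ge1$. The initial state $R$ prescribes $a^R=\mathbf 0$. The punishment state $P$ prescribes $a^P=\mathbf 1_B$. The automaton leaves state $X$ with probability $\xi_X(\omega)$. Both players use it.

Write $\zeta_X(a)=\mathbb E[\xi_X\mid a,a^X]$ and $\Delta=\delta(V_R-V_P)/(1-\delta)$. Eq. 3 becomes

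$$u(a,a^R)-\Delta\zeta_R(a)\le V_R,\qquad u(a,a^P)+\Delta\zeta_P(a)\le V_P,\tag{4}$$

with equality for $a\in\{a^R,a^P\}$. The equalities imply $\Delta[(1-\delta)/\delta+\zeta_R(a^R)+\zeta_P(a^P)]=d$, so $\Delta>0$. Permanent defection earns at least $(1+x)(M-d)$, so an equilibrium also needs $d\ge xM/(1+x)$.

**Proposition 1.**

*(a) A pair of finite automata of degree at most $k$ that is belief-free under the independent structure is $k$-robust. Its payoffs are the same in all $k$-environments.*

*(b) A two-state automaton that is belief-free under every $k$-wise independent structure has degree at most $k$.*

*Proof.* For (a), the expectations in Eq. 3 are the same under all $k$-wise independent structures.

For (b), Eq. 4 gives

$$\Delta[\zeta_R(a^P)-\zeta_R(a^R)]=xd,\qquad \Delta[\zeta_P(a^R)-\zeta_P(a^P)]=yd.$$

Start from the independent structure and change only the law at $(a^R,a^R)$. The second equation fixes $\Delta$, and the first then fixes $\zeta_R(a^R)$. Lemma 1 bounds the degree of $\xi_R$. Changing only the law at $(a^P,a^P)$ does the same for $\xi_P$. ∎

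By part (a), our lower bounds on $L_k(M)$ also apply to belief-free automata of degree at most $k$, with any finite number of states, when markets are fully independent.

The sEV strategy has degree one and loss $\rho xM$. It is an equilibrium for large $\delta$ when $\rho(x+y)<1$ (ISYY, Theorem 1). The gEV strategy has degree $M-d$ and loss $\rho x(d+1)$. Its existence condition is

$$d\,[1-\rho(x+y)]>x\Big[\rho+\frac{(M-d)p^{M-d}}{p^{M-d}-s^{M-d}}\Big].$$

Thus gEV requires $\rho(x+y)<1$, and its least loss is $\frac{\rho x^2}{1+x-\rho(x+y)}M+O(1)$.

## 3 Polynomial EV Equilibrium

We keep the states and actions of gEV and replace its transition probabilities.

**Definition 4 (Penalty).** A *penalty* on $n$ markets is a function $\phi\ge0$ of their signals such that $\pi_a(\phi)-\pi_{\mathbf 0}(\phi)\ge|a|$ for all $a\in\{0,1\}^n$. Its *cost* is $\pi_{\mathbf 0}(\phi)$. It is *tight* if equality holds at $a=\mathbf 1$.

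**Definition 5 (Polynomial EV Strategy).** Take a tight penalty $\phi_B$ on $B$ and a penalty $\phi_A$ on $A$, with $\phi_A=0$ if $A$ is empty. Put $Y_P=x(M-d)$, $Y_R=Y_P+yd$, and

$$\gamma_m=\frac{\sqrt{Y_P}}{M-d}\quad(m\in A),\qquad \gamma_m=\frac{\sqrt{Y_R}-\sqrt{Y_P}}{d}\quad(m\in B).$$

Define

$$\phi=x(\phi_A+\phi_B),\qquad \psi=\Big(\sum_m\gamma_m(1-z_m)\Big)^2,$$

$$V_R=M-\pi_{\mathbf 0}(\phi),\qquad V_P=(1+x)(M-d)+\tau\sum_m\gamma_m^2.$$

The *polynomial EV* (pEV) strategy is the two-state automaton with $\xi_R=\phi/\Delta$ and $\xi_P=\psi/\Delta$.

**Proposition 2.** *We have $V_P\le(1+x)(M-d)+\tau(x+y)$. If $V_R>V_P$, then pEV is belief-free under the independent structure, with payoff $V_R$, whenever $\phi,\psi\le\Delta$. This holds for all $\delta$ close to one.*

*Proof.* Since $(\sqrt{Y_R}-\sqrt{Y_P})^2\le Y_R-Y_P$, we have $\sum_m\gamma_m^2\le x+y$.

The first half of Eq. 4, with its equalities, follows from $u(a,a^R)=M+x|a|$ and Definition 4. For the second half, let $\beta_A,\beta_B$ be the fractions of $A$ and $B$ in which $a$ cooperates, with $\beta_A=1$ if $A$ is empty. Then $u(a,a^P)+\pi_a(\psi)-V_P$ equals

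$$\big(\sqrt{Y_P}\,\beta_A+(\sqrt{Y_R}-\sqrt{Y_P})\beta_B\big)^2-Y_P\beta_A-(Y_R-Y_P)\beta_B.$$

This convex function is zero at $(0,0)$, $(1,0)$, and $(1,1)$, and nonpositive at $(0,1)$. It is therefore nonpositive on the unit square. The actions $a^P$ and $a^R$ correspond to $(1,0)$ and $(1,1)$. ∎

It remains to find cheap penalties of low degree.

**Lemma 2.** *On $n\ge1$ markets there exist:*

*(a) a tight penalty of degree one with cost $\rho n$;*

*(b) a penalty of degree at most two with cost $\sqrt{\tau n}$;*

*(c) a tight penalty of degree at most three with cost $\rho_3n+O(1)$;*

*(d) for $4\le k\le n$, a tight penalty of degree at most $k$ with cost $O(\sqrt{n/k})$.*

*Proof.* Put $J=\sum_mz_m\in[-\rho n,(1+\rho)n]$ and $q=|a|$. By Eq. 2,

$$\pi_a(J)=q,\qquad \pi_a(J^2)=q^2+\tau n,\qquad \pi_a(J^3)=q^3+3\tau nq+\tau(n-2q).$$

For (a), take $J+\rho n$. For (b), take $(J+\sqrt{\tau n})^2/(2\sqrt{\tau n})$.

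For (c), put $\kappa=\rho(4+3\rho)/4$ and consider the nonnegative function

$$F=(J+\rho n/2)^2\big((1+\rho)n-J\big)=-J^3+nJ^2+\kappa n^2J+\kappa\rho_3n^3.$$

Take $\phi=[F+\tau(3n-2)(J+\rho n)]/(\kappa n^2)$. The moment formulas give

$$\pi_a(\phi)-\pi_{\mathbf 0}(\phi)=q+\frac{q^2(n-q)}{\kappa n^2},\qquad 0\le\pi_{\mathbf 0}(\phi)-\rho_3n\le\frac{\tau(1+3\rho)}{\kappa}.$$

For (d), first consider one block of $\ell\ge2$ markets, with $J$ and $q$ referring to that block. Put $\theta=q(\ell-q)$, $\tilde J=J-q$, and

$$Q=J(\ell-J)+\tau\ell=\theta+(\ell-2q)\tilde J-(\tilde J^2-\tau\ell).$$

Under $\pi_a$, the mean of $Q$ is $\theta$. Eq. 2 gives $\pi_a(\tilde J^3)=\tau(\ell-2q)$ and $\operatorname{Var}(\tilde J^2)=\tau\ell+2\tau^2\ell(\ell-1)$. Hence

$$\operatorname{Var}(Q)=\tau(\ell-2)(\ell-2q)^2+\operatorname{Var}(\tilde J^2)=S-4\tau(\ell-2)\theta,$$

where $S=\tau\ell(\ell-1)^2+2\tau^2\ell(\ell-1)$. For $c>0$, the quartic $\Phi_c=(Q+c+2\tau(\ell-2))^2$ therefore satisfies

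$$\pi_a(\Phi_c)=\pi_{\mathbf 0}(\Phi_c)+2c\theta+\theta^2,\qquad \pi_{\mathbf 0}(\Phi_c)=(c+2\tau(\ell-2))^2+S.\tag{5}$$

Choose $c=\sqrt S$. Since $2\tau(\ell-2)\le\sqrt{2S}$, we have $\pi_{\mathbf 0}(\Phi_c)\le8S$. The normalized function $\Phi_c/\pi_{\mathbf 0}(\Phi_c)$ thus has mean at least $1+\theta/(4\sqrt S)$, and mean exactly one when $\theta=0$.

Now return to all $n$ markets, with $J$ and $q$ as at the start. Put $N=\lfloor k/4\rfloor$ and $\ell=\lfloor n/N\rfloor\ge4$. Choose $N$ disjoint blocks of size $\ell$ and multiply their normalized functions. Let $\Psi$ be the average of this product over all choices of blocks. Then $\Psi\ge0$ has degree at most $k$, and $\pi_{\mathbf 0}(\Psi)=\pi_{\mathbf 1}(\Psi)=1$.

The blocks are independent under $\pi_a$. The average value of $\theta$ in a random block is $q(n-q)\ell(\ell-1)/(n(n-1))$. Using $\prod(1+b_l)\ge1+\sum b_l$ for $b_l\ge0$, we obtain

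$$\pi_a(\Psi)\ge1+\frac{N\ell(\ell-1)}{4\sqrt S\,n(n-1)}\,q(n-q)\ge1+\frac{q(n-q)}{\Lambda n},\qquad \Lambda=8\sqrt{(\tau+2\tau^2)\ell}.$$

The last step uses $N\ell\ge n/2$ and $S\le(\tau+2\tau^2)\ell(\ell-1)^2$. Finally, take $\phi=\Lambda\Psi+J^2/n$. Then

$$\pi_a(\phi)-\pi_{\mathbf 0}(\phi)\ge\frac{q(n-q)}n+\frac{q^2}n=q,$$

with equality at $q=n$. The cost is $\Lambda+\tau=O(\sqrt{n/k})$, because $\ell\le8n/k$. ∎

## 4 Optimal Collusion and $k$-Wise Independence

This section shows that no robust belief-free equilibrium does substantially better than these automata. Put $\rho_2=\rho$. The exact coefficients need the condition

$$\rho(x+y)<1,\qquad \rho(2x-y)\le1+y-x.\tag{6}$$

Both inequalities hold when $p$ is close to one. The first is already needed by gEV, and it implies the second when $y\ge x$.

**Theorem 1.** *For $k\le3$, $L_k(M)=\Theta(M)$. If Eq. 6 holds, then $L_1(M)=\rho xM$ and*

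$$L_k(M)=\frac{\rho_kx^2}{1+x-\rho_kx}\,M+O(\sqrt M)\qquad(k=2,3).$$

**Theorem 2.** *There are constants $c,C>0$ such that, for all $4\le k\le M$,*

$$c\sqrt{M/k}\le L_k(M)\le C\sqrt{M/k}.$$

*For any $d$ with $\frac{x}{1+x}M+C\sqrt{M/k}\le d\le M$, a pEV strategy punishing in $d$ markets attains the upper bound for all $\delta$ close to one.*

Since $d\ge xM/(1+x)$ is necessary, the punishment can be almost as mild as possible.

The proofs proceed as follows. Lemma 3 reduces an arbitrary belief-free equilibrium to a sequence of one-period problems. Theorem 3 bounds the cost of keeping a player indifferent between two actions. Theorem 4 bounds the cost of deterring further defections. We then match these bounds with Section 3.

Let $\mathcal A_i^t$ be the set of actions that player $i$ uses with positive probability at some history of length $t$. Let $\underline q_i^t$ and $\overline q_i^t$ be the least and greatest values of $|a|$ on this set, and let $j$ denote the opponent. Apart from its last assertion, the next lemma is a version of the decomposition of Ely, Hörner, and Olszewski (2005).

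**Lemma 3.** *Consider a belief-free equilibrium with payoffs $(U_1,U_2)$ under the structure generated by $(\nu_a)$. Put $H=(1+x+y)M/(1-\delta)$. For each $i$ and $t$, there are a number $w_i^t$, a vector $\alpha$ in the convex hull of $\mathcal A_j^t$, and a function $0\le\phi\le H$ such that*

$$u(a,\alpha)-\nu_a(\phi)\le w_i^t\quad\text{for all }a,\text{ with equality on }\mathcal A_i^t.\tag{7}$$

*Moreover, $U_i=(1-\delta)\sum_t\delta^tw_i^t$. If $(\nu_a)=(\pi_a)$, the equilibrium is $k$-robust, and $|\mathcal A_i^t|\ge2$, then $\phi$ has degree at most $k$.*

*Proof.* Let $W(h)$ be player $i$'s best-response payoff against the opponent's continuation strategy at his history $h$. Let $W^t$ be its maximum over the finitely many histories of length $t$. Fix a maximizer $h$, and let $\alpha$ be the mean of his random action $a'$ there. Set

$$\phi(\omega)=\frac{\delta}{1-\delta}\,\mathbb E_{a'}\big[W^{t+1}-W(h,a',\omega)\big],\qquad w_i^t=\frac{W^t-\delta W^{t+1}}{1-\delta}.$$

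Payoffs lie in $[-yM,(1+x)M]$, so $0\le\phi\le H$. The formula for $U_i=W^0$ follows by telescoping.

Whatever her own history, player $i$'s continuation strategy earns $W(h,a',\omega)$ from period $t+1$. Playing $a$ and then conforming thus earns

$$(1-\delta)[u(a,\alpha)-\nu_a(\phi)]+\delta W^{t+1}$$

against $h$. This is at most $W^t$, with equality on $\mathcal A_i^t$, which proves Eq. 7.

For the last assertion, take distinct $a,b\in\mathcal A_i^t$. In period $t$ only, replace $\pi_a$ in the generating family by any $\mu\in\mathcal K_a^k$. Later continuation payoffs are unchanged, and both actions must remain optimal. Hence $u(a,\alpha)-\mu(\phi)=u(b,\alpha)-\pi_b(\phi)$, and Lemma 1 applies. ∎

We also need an inequality that accounts for asymmetric play. Call $r>0$ *admissible* if $ry\le1$ and $r(2x-y)\le1+y-x$. All sufficiently small $r$ are admissible, and every admissible $r$ satisfies $rx\le1$. Under Eq. 6, every $r\in(0,\rho]$ is admissible.

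Let $|a|=\underline q_i^t$, let $b$ be any action, and put $G=u(b,\alpha)-u(a,\alpha)$. For admissible $r$,

$$u(a,\alpha)-rG\le M-rx|b|+(1+r)x\,(\underline q_i^t-\underline q_j^t).\tag{8}$$

Indeed, by Eq. 1 the left side equals

$$M-rx|b|+(1+r)x|a|-(1+y)|\alpha|+(y-x)\big[(1+r)\langle a,\alpha\rangle-r\langle b,\alpha\rangle\big].$$

The last term is at most $\max\{(1+r)(y-x),\,r(x-y)\}\,|\alpha|$. By admissibility, the last two terms together are at most $-(1+r)x|\alpha|$. Eq. 8 follows from $|\alpha|\ge\underline q_j^t$. Its final term cancels when we add over the two players.

**Theorem 3.** *Let $k\in\{2,3\}$ and let $r\le\rho_k$ be admissible. At any $\delta$, every $k$-robust equilibrium loses at least $\frac{rx^2}{1+x-rx}M$ under the independent structure.*

*Proof.* Apply Lemma 3 and fix $i,t$. Choose $a,b\in\mathcal A_i^t$ with $|a|=\underline q_i^t$ and $|b|=\overline q_i^t$. We claim that

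$$\pi_a(\phi)\ge\rho_kG.\tag{9}$$

This is clear if $a=b$. Otherwise, $f(v)=\pi_{a+v(b-a)}(\phi)$ is a polynomial of degree at most $k$, and it is nonnegative on $[-\rho,1+\rho]$. For $v\in[0,1]$, the law $\pi_{a+v(b-a)}$ is produced by independent randomization with mean action $a+v(b-a)$. Eq. 7 gives $f(v)\ge f(0)+Gv$ on $[0,1]$, with equality at both ends. Thus

$$f(v)=f(0)+Gv+c_0\,v(1-v)+c_1\,v^2(1-v),\qquad c_0\ge0.$$

If $k=2$, then $c_1=0$ and $0\le f(-\rho)\le f(0)-\rho G$.

If $k=3$, let $v$ take the values $-\rho/2$ and $1+\rho$ with probabilities in the ratio $8(1+\rho)^2:\rho(2+\rho)$. Then $\mathbb E[v^2(1-v)]=0$ and $\mathbb E[v]=-\rho_3$. Also $v(1-v)<0$ at both values. Hence $0\le\mathbb E f(v)\le f(0)-\rho_3G$, which proves Eq. 9.

Since $\phi\ge0$, Eq. 9 implies $\pi_a(\phi)\ge rG$ for either sign of $G$. Let $L$ be the loss and put $q^*=(1-\delta)\sum_t\delta^t(\overline q_1^t+\overline q_2^t)/2$. Adding Eq. 8 over players and periods gives $L\ge rxq^*$.

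By always defecting, player $i$ earns at least $(1+x)(M-\overline q_j^t)$ in period $t$. Hence $M-L\ge(1+x)(M-q^*)$, that is,

$$(1+x)q^*\ge xM+L.\tag{10}$$

The two inequalities give $(1+x-rx)L\ge rx^2M$. ∎

The next bound needs no uncertainty about the environment. It uses two standard tools. The first is hypercontractivity for biased bits (O'Donnell 2014, Chapter 10): if $F$ has degree at most $k$ and $a$ is an action, then $\pi_a(F^4)\le(9/s)^k\pi_a(F^2)^2$. For $F\ge0$, Hölder's inequality gives $\pi_a(F^2)^3\le\pi_a(F)^2\pi_a(F^4)$, and so

$$\pi_a(F^2)\le(9/s)^k\,\pi_a(F)^2.\tag{11}$$

The second is the duality between limited independence and polynomials.

**Lemma 4.** *Let $\mu_0$ be a nonnegative measure with $\mu_0(F)\le\pi_a(F)$ for every $F\ge0$ of degree at most $k$. Then some $\mu\in\mathcal K_a^k$ satisfies $\mu\ge\mu_0$.*

*Proof.* By Farkas' lemma, the functional $\pi_a-\mu_0$ on functions of degree at most $k$ is a nonnegative combination of point evaluations. Add the corresponding measure to $\mu_0$. ∎

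**Theorem 4.**

*(a) There is $c>0$ such that, for all $1\le k\le M$, some $k$-wise independent structure makes every belief-free equilibrium lose at least $c\sqrt{M/k}$, at every $\delta$.*

*(b) Under Eq. 6, some one-wise independent structure makes every belief-free equilibrium lose at least $\rho xM$, at every $\delta$.*

*Proof.* (a) Fix an action $a$ with $n=M-|a|\ge1$. Sums below run over the $n$ markets in which $a$ cooperates, and $e_m$ is the $m$th unit vector. Put $Z=\sum_mz_m$.

Let $F\ge0$ have degree at most $k$, normalized so that $\pi_a(F)=1$. For $\lambda>0$, Jensen's inequality, Cauchy–Schwarz, Eq. 11, and Hoeffding's lemma give

$$e^{\lambda\pi_a(FZ)}\le\pi_a(Fe^{\lambda Z})\le(9/s)^{k/2}\exp\big(\lambda^2n(1+2\rho)^2/4\big).$$

Taking $\lambda=\sqrt{k/n}$ yields $\pi_a(FZ)\le\tau K\sqrt{kn}$ for a constant $K$. The density of $\pi_{a+e_m}$ relative to $\pi_a$ is $1+z_m/\tau$. Hence, for every $F\ge0$ of degree at most $k$,

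$$\frac1n\sum_m\pi_{a+e_m}(F)\le\big(1+K\sqrt{k/n}\big)\pi_a(F).\tag{12}$$

Set $\nu_{\mathbf 1}=\pi_{\mathbf 1}$ and define $\nu_a\in\mathcal K_a^k$ by downward induction on $|a|$. Eq. 12 is unchanged when each $\pi_{a+e_m}$ is replaced by $\nu_{a+e_m}$. Lemma 4 therefore supplies $\nu_a$ with

$$\frac1n\sum_m\nu_{a+e_m}\le\big(1+K\sqrt{k/n}\big)\nu_a.\tag{13}$$

Apply Lemma 3 under the resulting structure, and take $a\in\mathcal A_i^t$ with $|a|=\underline q_i^t$. One more defection gains at least $x_0=\min\{x,y\}$, so $\nu_{a+e_m}(\phi)\ge\nu_a(\phi)+x_0$. By Eq. 13,

$$\nu_a(\phi)\ge\frac{x_0}K\sqrt{\frac nk}\ge\frac{x_0}K\,\frac{M-\underline q_i^t}{\sqrt{kM}}.$$

This also holds when $n=0$. Eq. 1 gives $u(a,\alpha)\le M+x\underline q_i^t-(1+x_0)\underline q_j^t$. Consequently,

$$2M-w_1^t-w_2^t\ge\sum_{i=1}^2\Big[(1+x_0-x)\underline q_i^t+\frac{x_0}K\,\frac{M-\underline q_i^t}{\sqrt{kM}}\Big]\ge2c\sqrt{M/k},$$

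where $c=\min\{1+x_0-x,\;x_0/K\}>0$. Averaging over periods proves (a).

(b) Let $\nu_a$ give the signal $\mathbf 0$ with probability $s$, the signal $\mathbf 1$ with probability $s$, and the correct signal $a$ otherwise. Then $\nu_a\in\mathcal K_a^1$. Take $a\in\mathcal A_i^t$ with $|a|=\underline q_i^t$, and take $b=\mathbf 1$. Eq. 7 gives

$$G\le(p-s)[\phi(\mathbf 1)-\phi(a)]\le(p-s)\phi(\mathbf 1).$$

Thus $\nu_a(\phi)\ge s\phi(\mathbf 1)\ge\rho G$. Eq. 8 with $r=\rho$ yields $w_1^t+w_2^t\le2M-2\rho xM$. ∎

*Proof of Theorem 1.* Theorem 3 with a small admissible $r$ gives $L_3(M)=\Omega(M)$, and $M\ge L_1(M)\ge L_2(M)\ge L_3(M)$.

Assume Eq. 6. For $k=1$, combine Theorem 4(b) with sEV and Proposition 1(a). For $k=2,3$, the lower bound is Theorem 3 with $r=\rho_k$.

For the upper bound, use Lemma 2(b) on $A$. On $B$, use Lemma 2(a) if $k=2$ and Lemma 2(c) if $k=3$. The resulting pEV strategy has degree at most $k$, and

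$$V_R\ge M-\rho_kxd-O(\sqrt M),\qquad V_R-V_P\ge(1+x-\rho_kx)d-xM-O(\sqrt M).$$

So $V_R>V_P$ for some $d=xM/(1+x-\rho_kx)+O(\sqrt M)$. Since $\rho_kx<1$, this $d$ is at most $M$ for large $M$. Propositions 1(a) and 2 finish the proof. ∎

*Proof of Theorem 2.* The lower bound is Theorem 4(a).

Any nonempty set of $n\le M$ markets has a tight penalty of degree at most $k$ and cost $O(\sqrt{M/k})$. Use Lemma 2(d) with degree $\min\{k,n\}$ if $n\ge4$, and Lemma 2(a) otherwise. With these penalties on $A$ and $B$,

$$V_R\ge M-O(\sqrt{M/k}),\qquad V_R-V_P\ge(1+x)d-xM-O(\sqrt{M/k}).$$

For a large enough constant $C$, Propositions 1(a) and 2 apply to every $d$ in the stated range. The choice $d=M$ works once $M$ exceeds a constant. Permanent defection covers the remaining values of $M$, after enlarging $C$. ∎

### 4.1 Known Correlation and Limited Patience

Theorem 3 uses uncertainty about the correlations. For two-state automata with given punishment markets, a linear loss can be forced even if the firms know the structure and tailor their transitions to it.

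**Theorem 5.** *There is $c>0$, depending only on $p$, with the following property. For every set $B$ of $d\ge2$ markets, there is a three-wise independent structure under which every belief-free two-state automaton with $a^P=\mathbf 1_B$ loses at least $cxd\ge cx^2M/(1+x)$, at every $\delta$.*

The next theorem determines the patience needed for the rate $\sqrt M$.

**Theorem 6.** *Fix $k\ge4$. For all $M\ge k$ and $\delta\in(0,1)$,*

$$L_k(M,\delta)=\Theta\big(\sqrt M+(1-\delta)M\big),$$

*with constants depending only on $k,p,x,y$. Degree four suffices for the upper bound.*

Thus $1-\delta=O(M^{-1/2})$ is necessary and sufficient for that rate. In comparison, the transition probabilities of gEV are at most one only if $1-\delta=O(Ms^{M-d-1})$. The proofs of Theorems 5 and 6 are in the appendices.

## 5 Discussions

Why does the threshold occur at four? Informally, consider the expected penalty as a function of the fraction $v$ of $B$ in which a player defects. A cheap penalty is almost zero at $v=0$ and has positive slope there. It must also stay nonnegative for $v<0$, which corresponds to unusually good signals. It therefore bends sharply upward. Belief-freeness forces it back down at $v=1$, because the punishment action must remain optimal, and it must stay nonnegative beyond that point too. The simplest such shape is a large multiple of $v^2(1-v)^2$, slightly shifted. Accordingly, in large games our quartic punishes an intermediate number of bad signals more severely than the number typical of the punishment action.

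The results have three limitations. They concern belief-free equilibria, not all sequential equilibria. The constants in Theorem 2 do not match. Finally, the linear bound for arbitrary strategies at $k=2,3$ uses a one-period change in the correlations. With a constant structure, we prove a linear bound only for two-state automata, through Proposition 1(b) when the structure is unknown and Theorem 5 when it is known.

### 5.1 Related literature

The closest work is ISYY, from which we take the game, the two-state automata, and the division into $A$ and $B$ markets. Their payoff bound assumes partial indifference. We replace that assumption with one about what firms know, and allow arbitrary strategies.

Pooling evidence to economize on punishment goes back at least to Abreu, Milgrom, and Pearce (1991), whose likelihood-ratio reasoning underlies Theorem 4. With public signals, Matsushima (2001) obtains approximate efficiency in many markets, and Kobayashi and Ohta (2012) study optimal collusion. With conditionally independent private signals, Matsushima (2004) pools evidence over time while keeping players indifferent between constant cooperation and constant defection. Our tight penalties use that idea across markets. Saig, Talgam-Cohen, and Tolkowsky (2026) study the related value of bundling tasks in a contract.

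Fudenberg and Yamamoto (2010) and Yamamoto (2014) study equilibria that work when the monitoring structure is fixed but unknown. Krasikov and Lamba (2023) require equilibrium for every sequence of stage games. Definition 2 applies this ex post requirement to correlation across markets.

Robustness to correlation is studied in mechanism design by Carroll (2017). Caragiannis et al. (2021) and Gravin and Wang (2024) consider limited independence, and the latter show that Myerson's mechanism retains a constant fraction of its revenue under three-wise, but not pairwise, independence. The duality in Lemma 4 is familiar from Bazzi (2009) and Benjamini, Gurel-Gurevich, and Peled (2012). We know of no earlier bounds on collusion in terms of the order of independence.

## 6 Conclusions

Among $k$-robust belief-free equilibria, patient firms can make the per-market loss vanish exactly when $k\ge4$. The least total loss is then of order $\sqrt{M/k}$, and two states with mild punishment attain it for large $M$. Under Eq. 6, sEV is optimal at order one, and we have identified the exact limiting losses at orders two and three. It remains open whether a known pairwise independent structure always permits a vanishing per-market loss when the firms can tailor their actions, as well as their transitions, to that structure.

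## A Proof of Theorem 5

We construct a structure in which a single defection produces, with probability of order $1/d$, the signals of the full punishment action.

Let $F\ge0$ have degree at most three, and write

$$f(v)=\pi_{v\mathbf 1_B}(F)=\pi_{\mathbf 0}\Big(F\prod_{m\in B}(1+vz_m/\tau)\Big)=f_0+f_1v+f_2v^2+f_3v^3.$$

Under $\pi_{\mathbf 0}$, the products $\prod_{m\in I}z_m$ are orthogonal, with second moments $\tau^{|I|}$. Cauchy–Schwarz and Eq. 11 give

$$|f_l|\le(9/s)^{3/2}(d/\tau)^{l/2}f_0.$$

In particular, $|f_1|+|f_2|\le O(d)f_0$. Since $f(-\rho)\ge0$, we also have $\rho^3f_3\le f_0+\rho|f_1|+\rho^2|f_2|$. Hence $f(1)\le O(d)f_0$.

As $\pi_{\mathbf 0}\le(p/s)\pi_{e_m}$, there is a constant $K$, depending only on $p$, such that $\pi_{\mathbf 1_B}(F)\le Kd\,\pi_{e_m}(F)$. For each $m\in B$, Lemma 4 supplies

$$\nu_{e_m}\in\mathcal K_{e_m}^3\quad\text{with}\quad\nu_{e_m}\ge\frac{\pi_{\mathbf 1_B}}{Kd}.$$

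Next, for $0<\epsilon\le\rho$, let $v$ take the values $-\epsilon$ and $1+\rho$ with probabilities in the ratio $\rho(1+\rho)^2:\epsilon^2(1+\epsilon)$. Then $\mathbb E[v^2]=\mathbb E[v^3]$. Call this common value $\beta$, and put $c=-\mathbb E[v]$ and $\eta=\beta+c$. Because $\beta=O(\epsilon^2)$ and $c=\epsilon-O(\epsilon^2)$, we can fix $\epsilon$, depending only on $p$, so that $c>0$ and $\eta\ge K\beta$. Every polynomial $f$ of degree at most three satisfies

$$\mathbb Ef(v)=(1-\beta)f(0)+\beta f(1)-\eta f'(0).\tag{14}$$

Define $\nu_{\mathbf 0}$ by

$$(1-\beta+\eta d)\,\nu_{\mathbf 0}=\mathbb E[\pi_{v\mathbf 1_B}]+\eta\sum_{m\in B}\nu_{e_m}-\beta\pi_{\mathbf 1_B}.\tag{15}$$

The coefficient on the left is positive. The right side is a nonnegative measure because $\eta\ge K\beta$. For any $F$ of degree at most three, multilinearity gives $f'(0)=\sum_{m\in B}[\pi_{e_m}(F)-\pi_{\mathbf 0}(F)]$. Eq. 14 then shows that $\nu_{\mathbf 0}(F)=\pi_{\mathbf 0}(F)$, so $\nu_{\mathbf 0}\in\mathcal K_{\mathbf 0}^3$. For all remaining actions, including $\mathbf 1_B$, put $\nu_a=\pi_a$.

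Consider a belief-free two-state automaton under this structure, with loss $L=M-V_R$. Put $\phi=\Delta\xi_R\ge0$. Eq. 4 gives

$$\nu_{\mathbf 0}(\phi)=L,\qquad \nu_{e_m}(\phi)\ge L+x,\qquad \pi_{\mathbf 1_B}(\phi)=L+xd.$$

Integrating $\phi$ in Eq. 15 yields

$$(1-\beta+\eta d)L\ge\eta d(L+x)-\beta(L+xd).$$

Thus $L\ge cxd$. Finally, $d\ge xM/(1+x)$ by Section 2.2. ∎

## B Proof of Theorem 6

*Lower bound.* Theorem 4(a) gives the term $\sqrt M$. For the other term, take $a,b,G,f$ as in the proof of Theorem 3. If $a\ne b$, then $f$ has degree at most $k$, satisfies $f'(0)\ge G$, and takes values in $[0,H]$ on $[-\rho,1+\rho]$.

These polynomials form a finite-dimensional space, so $|f''|\le2C_kH$ on that interval for a constant $C_k$ depending on $k$ and $p$. For $0<r\le\rho$, Taylor's theorem and $f(-r)\ge0$ give

$$\pi_a(\phi)\ge rG-C_kHr^2.$$

This also holds if $a=b$. For admissible $r\le\rho$, Eqs. 8 and 10 now give

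$$L\ge\frac{rx^2}{1+x}M-C_k(1+x+y)\frac{r^2M}{1-\delta}.$$

Taking $r=\epsilon(1-\delta)$ with a sufficiently small constant $\epsilon$ yields $L=\Omega((1-\delta)M)$.

*Upper bound.* Take $d=M$ and treat all markets as one block. For $\sqrt M\le\lambda\le M$, Eq. 5 shows that

$$\phi_B=\frac{\Phi_{\lambda M}}{2\lambda M^2}+\frac{J^2}M$$

is a tight penalty of degree at most four. Its cost is $O(\lambda+M/\lambda)=O(\lambda)$. Also $|Q|=O(M^2)$ and $\psi=O(M)$. Hence, for a constant $C_0\ge1$, the resulting pEV strategy satisfies

$$M-V_R\le C_0\lambda,\qquad V_P\le C_0\lambda,\qquad \phi,\psi\le C_0M^2/\lambda.$$

Set $\lambda=\sqrt M+4C_0(1-\delta)M$. If $\lambda\le M/(4C_0)$, then $\delta\ge1/2$ and $V_R-V_P\ge M/2$. Therefore

$$\Delta\ge\frac{M}{4(1-\delta)}\ge\frac{C_0M^2}{\lambda}.$$

By Propositions 1(a) and 2, the strategy is $k$-robust and loses at most $C_0\lambda$. If instead $\lambda>M/(4C_0)$, permanent defection loses $M<4C_0\lambda$. ∎
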